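# On the Instability of DP-SGD with Quantile Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile clipping sets the threshold of DP-SGD to the $p$-th quantile of the current gradient norms. For fixed $p$, Shulgin and Richtárik (2024) proved convergence to a neighborhood and attributed the remaining error to a bias like that of a constant threshold. We ask whether their guarantee can be improved to convergence to a single, possibly biased, point. For a $\mu$-strongly convex average of $L_{\max}$-smooth losses, it can when $1-p<\mu/(2L_{\max})$, and this condition is tight up to a constant factor. On an explicit nine-point regression problem, the only fixed point of the method is the exact minimizer, yet the iterates almost surely fail to converge. Their error matches the known upper bound up to an absolute constant, for every $p\ge1/2$ and every tail index. The failure persists with a privately estimated quantile. More generally, quantile clipping on well-conditioned least squares can approximately simulate any Lipschitz differential equation on a cube, and predicting its long-run output is PSPACE-hard.

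## 1 Introduction

Private training limits the influence of each example by clipping its gradient before adding noise (Abadi et al., 2016). The clipping threshold is difficult to tune, so Andrew et al. (2021) proposed to let it follow a quantile of the gradient norms, by default the median.

The error caused by a constant threshold is usually explained through *bias*: the mean clipped gradient vanishes at the wrong point. The lower bounds of Koloskova et al. (2023) and the recent examples of Nekrasova et al. (2026) and Suvorikova et al. (2026) exhibit such shifted points. For convex generalized linear models with scalar output, constant clipping simply replaces the objective by a convex Huber-type objective (Song et al., 2021).

**Quantile clipping.** Merad and Gaïffas (2024) studied SGD with quantile clipping (QC-SGD) at constant step size and gave conditions for convergence in distribution. Shulgin and Richtárik (2024) analyzed its optimization error and a private version, DP-QC-SGD. If the noise has $q$-th moment at most $\sigma_q^q$ and $p\ge1/2$ is fixed, their bound on the averaged squared gradient norm contains a term of order

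$$\sigma_q^2(1-p)^{2-2/q} \tag{1}$$

that no step size removes. They explain it by a shifted fixed point and eliminate it by letting $p\to1$. Shulgin (2026) obtains nearly optimal rates for such schedules and retains an irreducible term for fixed $p$.

This suggests a stronger theorem for fixed $p$. With vanishing steps, the method should converge to a fixed point, and (1) should be replaceable by the error at that point. We determine, up to a constant factor, the quantiles for which this holds (Theorems 1 and 2). The obstacle is feedback: the threshold depends on the iterate, and every clipped example pushes the iterate with a force equal to the threshold. This single scalar feedback can produce essentially arbitrary dynamics (Theorem 3). To our knowledge, neither the oscillation nor the universality has been shown before for quantile clipping.

## 2 Problem and Assumptions

We minimize $f(x)=\mathbb E_\xi f_\xi(x)$ over $\mathbb R^d$, where $\mathbb E\nabla f_\xi=\nabla f$. The bound (1) was proved under the first assumption below. Our positive result uses the second.

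**Assumption 1.** The function $f$ is smooth and bounded below, and $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^q\le\sigma_q^q$ for all $x$, where $q\in(1,2]$.

**Assumption 2.** Every $\nabla f_\xi$ is $L_{\max}$-Lipschitz, and $f$ is $\mu$-strongly convex.

A *least squares* problem has $f_\xi(x)=\frac12(\langle a,x\rangle-b)^2$ with $\xi=(a,b)$. Write $h=1-p$, let $\operatorname{clip}_s(v)=\min\{1,s/\|v\|\}v$ with $\operatorname{clip}_s(0)=0$, and set

$$\tau(x)=\min\{s\ge0:\ \mathbb P(\|\nabla f_\xi(x)\|\le s)\ge p\}.$$

We study the iteration

$$x^{t+1}=x^t-\gamma_t\Big(\frac1B\sum_{j=1}^B\operatorname{clip}_{\tau_t}\big(\nabla f_{\xi_j^t}(x^t)\big)+\sigma_{\rm DP}\,\tau_tZ^t\Big), \tag{2}$$

with independent samples, independent $Z^t\sim\mathcal N(0,I)$, and deterministic $\gamma_t>0$. The choice $\tau_t=\tau(x^t)$ is DP-QC-SGD. It includes QC-SGD, where $B=1$ and $\sigma_{\rm DP}=0$.

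Define the mean fields

$$g_s(x)=\mathbb E\operatorname{clip}_s(\nabla f_\xi(x)),\qquad g(x)=g_{\tau(x)}(x).$$

A *fixed point* is a zero of $g$. The bracket in (2) equals $g_{\tau_t}(x^t)+\zeta_t$, where $\zeta_t$ has mean zero given the past $\mathcal F_t$. The conditional second moment of the bracket is at most $S\tau_t^2$, where $S=1+d\sigma_{\rm DP}^2$.

## 3 Stability of SGD with Quantile Clipping

### 3.1 Preliminaries

The analysis behind (1) bounds the size of the clipping error. Stability depends on how fast that error varies.

**Lemma 1.** If every $\nabla f_\xi$ is $L_{\max}$-Lipschitz, then $\tau$ is $L_{\max}$-Lipschitz and $\nabla f-g$ is $2hL_{\max}$-Lipschitz.

### 3.2 Convergence for high quantiles

**Theorem 1 (Convergence to a point).** Suppose Assumption 2 holds and $\bar\mu:=\mu-2hL_{\max}>0$. Then there is a unique fixed point $x^\dagger$. With $t_0=4SL_{\max}^2/\bar\mu^2$ and $\gamma_t=2/(\bar\mu(t+t_0))$, DP-QC-SGD satisfies

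$$\mathbb E\|x^t-x^\dagger\|^2\le\frac{\max\{t_0\|x^0-x^\dagger\|^2,\ 8S\tau(x^\dagger)^2/\bar\mu^2\}}{t+t_0}.$$

The factor $2$ in $\bar\mu$ is sharp for uniqueness. For $h\le1/2$, give mass $h$ to each of $\frac12(x-1)^2$ and $\frac12(x+1)^2$, and the rest to the zero loss. Then $\mu=2h$, $L_{\max}=1$, and $g$ vanishes on all of $[-1,1]$.

The condition is restrictive. For least squares, taking traces gives $L_{\max}\ge d\mu$, so it requires $h<1/(2d)$. Nevertheless, a condition of this kind is necessary.

### 3.3 Oscillation due to clipping

**Example 1.** Let $p\in[1/2,1)$. Give mass $2h/9$ to each least squares example below, and mass $1-2h$ to the zero loss.

| $i$ | 1, 2 | 3, 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $a_i$ | $(1,0)$ | $(0,2)$ | $(3,4)$ | $(0,1)$ | $(0,1)$ | $(0,1)$ | $(0,1)$ |
| $b_i$ | $3$ | $-3$ | $-2$ | $19$ | $20$ | $21$ | $-40$ |
| Gradient norm at $0$ | $3$ | $6$ | $10$ | $19$ | $20$ | $21$ | $40$ |

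Here $\tau(x)$ is the median of the nine gradient norms. The minimizer is $x^\star=0$, and

$$\nabla^2f=\frac{2h}9\begin{pmatrix}11&12\\12&28\end{pmatrix}\succeq hI.$$

Thus Assumption 2 holds with $\mu=h$ and $L_{\max}=25$.

The *capped version* replaces each loss by the Huber loss with gradient $\operatorname{clip}_{50}(\nabla f_\xi)$. It agrees with the original near $0$. For every $q$, it satisfies Assumption 1 with $\sigma_q=200h^{1/q}$, since the centered $L^q$ norm of its gradients is at most $2\cdot50(2h)^{1/q}$.

**Theorem 2 (Lower bound without bias).** Consider either version of Example 1. Fix any $x^0$, $B$ and $\sigma_{\rm DP}\ge0$, and any step sizes with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.

1. The minimizer $x^\star$ is the only fixed point. Every other solution of $\dot x=-g(x)$ approaches a periodic orbit.
2. Almost surely, the DP-QC-SGD iterates are bounded, do not converge, and satisfy $\liminf_t\|\nabla f(x^t)\|\ge h/55$.
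3. With the constant threshold $\tau_t\equiv\tau(x^\star)=10$, the iterates converge to $x^\star$ almost surely.

In the capped version, $\sigma_qh^{1-1/q}=200h$. So (1) is attained up to an absolute constant, for all $p\ge1/2$ and all $q$, on a problem with *no biased fixed point*. It therefore cannot be replaced by the error at the fixed points. In the original version $hL_{\max}/\mu=25$, so the condition of Theorem 1 is tight up to a factor of $50$.

The mechanism is visible near the origin. For $\|x\|\le1/10$, example 5 is the median, $\tau(x)=10+15x_1+20x_2$, and examples 6–9 contribute $-2\tau(x)e_2$ to the sum of clipped gradients. Hence

$$g(x)=-Ax,\qquad A=\frac{2h}9\begin{pmatrix}-11&-12\\18&16\end{pmatrix}\qquad(\|x\|\le1/10). \tag{3}$$

The eigenvalues of $A$ are $\frac h9(5\pm i\sqrt{135})$, so the mean dynamics spirals away from the minimizer.

### 3.4 Comparison to fixed clipping

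For least squares, every $g_s$ is the gradient of a convex function, so the mean dynamics of a constant threshold cannot cycle. Under quantile clipping, almost any behavior is possible.

Call $V:\mathbb R^k\to\mathbb R^k$ *$\Lambda$-admissible* if it is bounded by $\Lambda$ and $\Lambda$-Lipschitz in $\|\cdot\|_\infty$, and $\operatorname{sign}(m_j)V_j(m)\le-1$ whenever $|m_j|\ge2$. Any Lipschitz field on $[-3/2,3/2]^k$ has an admissible extension, namely

$$V_j(\pi(m))-C\operatorname{clip}_1(m_j-\pi(m)_j),$$

where $\pi$ projects onto that cube and $C$ is large. Call $V$ *$r$-local* if each component depends on at most $r$ coordinates. An *$\varepsilon$-solution* of $V$ is an absolutely continuous curve with $\|\dot m-V(m)\|_\infty\le\varepsilon$ almost everywhere. Put $\Gamma_t=\sum_{i<t}\gamma_i$.

**Theorem 3 (Universality).** Let $p,\varepsilon\in(0,1)$, $\sigma_{\rm DP}\ge0$ and $m^0\in[-2,2]^k$, and let $V$ be $\Lambda$-admissible. There exist a uniformly weighted least squares dataset in dimension $d=k+2$, a point $x^0$, and $\alpha,c>0$ with the following properties.

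1. The condition number of $\nabla^2f$ is at most $4$.
2. For every $B$, all step sizes and every $T\le\infty$, with probability at least $1-2d\sum_{t<T}e^{-c/\gamma_t}$, there is an $\varepsilon$-solution $m$ of $V$ with $m(0)=m^0$ such that DP-QC-SGD satisfies
$$\|\alpha^{-1}(x_3^t,\dots,x_d^t)-m(\Gamma_t)\|_\infty\le\varepsilon\quad\text{for all integers }0\le t\le T.$$
3. If $V$ is $r$-local and $p,r$ are fixed, then the number of examples, the magnitude of the data, $1/\alpha$ and $1/c$ are polynomial in $k,\Lambda,1/\varepsilon,\sigma_{\rm DP}$.

**Corollary 1 (Hardness of prediction).** Fix a rational $p\in(0,1)$, $B$ and $\sigma_{\rm DP}$. Given a least squares dataset with condition number at most $4$, a point $x^0$ and an inverse-polynomial $\gamma_0$, run DP-QC-SGD with $\gamma_t=\gamma_0(t+1)^{-2/3}$. It is PSPACE-hard to distinguish these two cases:

- $x_d^t$ is eventually positive with probability at least $0.99$;
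- $x_d^t$ is eventually negative with probability at least $0.99$.

The same holds for the running averages of the iterates.

Chatziafratis et al. (2019) proved PSPACE-hardness for online gradient descent with an adversarial cyclic order of examples. Here the samples are independent, the steps vanish, and Gaussian noise is allowed.

## 4 Extension to Privately Estimated Quantiles

The exact quantile is an idealization. Andrew et al. (2021) instead combine (2) with the private update

$$\tau_{t+1}=\tau_t\exp\Big(-\eta_t\Big[\frac1B\sum_{j=1}^B\mathbb 1\{\|\nabla f_{\xi_j^t}(x^t)\|\le\tau_t\}+\sigma_bZ_b^t-p\Big]\Big), \tag{4}$$

where the $Z_b^t\sim\mathcal N(0,1)$ are independent. They use a constant rate $\eta_t$. We take deterministic vanishing rates, so that persistent noise cannot be the cause of non-convergence.

**Theorem 4 (Estimated quantile).** Consider the original version of Example 1. Fix $x^0\ne0$, $\tau_0>0$, $B$, $\sigma_{\rm DP}$, $\sigma_b$ and $\delta>0$. There is $c>0$ such that whenever

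$$\gamma_t\le c\eta_t,\qquad\sum\eta_t^2\le c,\qquad\sum\gamma_t=\infty,$$

the iterates of (2) and (4) are, with probability at least $1-\delta$, bounded, bounded away from $x^\star$, and not convergent.

## 5 Conclusion and Future Directions

Under Assumption 2, convergence to a neighborhood can be upgraded to convergence to a point when the clipped fraction is below a constant times $\mu/L_{\max}$, and in general no further. Beyond that level, the entire error (1) can come from oscillation that a frozen threshold would avoid.

Our constructions are worst-case examples for fixed $p$, and they do not conflict with guarantees for $p\to1$. The simulated motion in Theorem 3 has small amplitude $\alpha$, whereas the oscillation in Theorem 2 has the full size (1). We leave open the exact critical value of $hL_{\max}/\mu$, which lies in $[1/2,25]$, and whether updating the threshold much more slowly than the model restores convergence on least squares.

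# Appendix

## A Basic and Auxiliary Facts

**Fact 1.** The map $\operatorname{clip}_s$ is the projection onto a ball. Both $\operatorname{clip}_s(v)$ and $v-\operatorname{clip}_s(v)$ are $1$-Lipschitz in $v$ and in $s$.

**Fact 2 (Robbins and Siegmund, 1971).** Suppose nonnegative adapted sequences satisfy $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le(1+c_t)Y_t+c_t-D_t$, with $\sum c_t<\infty$. Then almost surely $Y_t$ converges and $\sum D_t<\infty$.

**Fact 3.** If $\mathbb EY=0$ and $0<\mathbb EY^4\le C(\mathbb EY^2)^2<\infty$, then $\mathbb P(Y\ne u)\ge1/(8C)$ for every $u$.

Indeed, for an independent copy $Y'$, Cauchy–Schwarz gives

$$2\mathbb P(Y\ne u)\ge\mathbb P(Y\ne Y')\ge\frac{(\mathbb E(Y-Y')^2)^2}{\mathbb E(Y-Y')^4}\ge\frac1{4C}.$$

The last fact is a form of the standard approximation by ridge functions. A *$\delta$-representation* of a function $\phi$ on a cube consists of a number $\phi_0$, a step $\kappa>0$, and nonconstant affine functions $\ell_1,\dots,\ell_N$ such that

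$$\Big|\phi_0+\kappa\sum_i\chi_i-\phi(X)\Big|\le\delta$$

for every $X$ in the cube and all $\chi_i\in[0,1]$ with $\chi_i=1$ if $\ell_i(X)\ge1$ and $\chi_i=0$ if $\ell_i(X)\le-1$. Its *size* is the maximum of $N$, $|\phi_0|$, $\kappa^{\pm1}$, $|\ell_i(0)|$ and $\|\nabla\ell_i\|^{\pm1}$.

**Fact 4.** Let $\phi$ be a sum of $n$ functions on $[-R,R]^d$, each bounded by $\Lambda$, $\Lambda$-Lipschitz, and dependent on at most $r$ coordinates, where $R,\Lambda\ge1$. Then $\phi$ has a $\delta$-representation. For fixed $r$, its size is polynomial in $n,\Lambda,R,1/\delta$.

*Proof.* Extend each summand by reflection to a $4R$-periodic Lipschitz function. Its tensor Fejér mean of order $J$ has uniform error $O(r\Lambda R\log J/J)$. This mean is a sum of at most $(2J+1)^r$ terms $\beta\cos u$, with $u$ affine and $|\beta|\le2\Lambda$. Write each nonconstant term as $\beta(\cos u+u)-\beta u$. After changing the sign of $u$ if needed, each piece is a nondecreasing $4\Lambda$-Lipschitz function $\psi(u)$.

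On the range of $u$, choose points $u_i$, $i\ge1$, with $\psi(u_i)=\min\psi+i\kappa$. Set $\ell_i=12\Lambda(u-u_i)/\kappa$. Consecutive $\ell_i$ differ by at least $3$, so at most one lies in $(-1,1)$. This represents the piece with error at most $2\kappa$. Take $J$ large and a common $\kappa$ small, and add the representations. ∎

## B Proofs

### B.1 Proof of Lemma 1

Between $x$ and $y$, every gradient norm changes by at most $L_{\max}\|x-y\|$. The same is therefore true of their quantile.

By Fact 1, the map $\rho_\xi(x)=\nabla f_\xi(x)-\operatorname{clip}_{\tau(x)}(\nabla f_\xi(x))$ is $2L_{\max}$-Lipschitz. A Lipschitz function of one variable has zero derivative almost everywhere on its zero set. With $x_u=x+u(y-x)$, this gives

$$\|\rho_\xi(y)-\rho_\xi(x)\|\le2L_{\max}\|y-x\|\int_0^1\mathbb 1\{\rho_\xi(x_u)\ne0\}\,du.$$

Take expectations, and use $\mathbb P(\rho_\xi(x_u)\ne0)\le h$ and $\mathbb E\rho_\xi=\nabla f-g$. ∎

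### B.2 Proof of Theorem 1

By Lemma 1, $g$ is Lipschitz and $\bar\mu$-strongly monotone, so it has a unique zero. Let $E_t=\mathbb E\|x^t-x^\dagger\|^2$. We have $\tau(x)^2\le2\tau(x^\dagger)^2+2L_{\max}^2\|x-x^\dagger\|^2$ and $2\gamma_tSL_{\max}^2\le\bar\mu$. Expanding the square gives

$$E_{t+1}\le(1-\gamma_t\bar\mu)E_t+2\gamma_t^2S\tau(x^\dagger)^2.$$

Let $C$ be the numerator of the claimed bound, and put $n=t+t_0\ge4$. If $E_t\le C/n$, then

$$E_{t+1}\le(1-2/n)C/n+C/n^2\le C/(n+1).$$

The bound holds at $t=0$, so it holds for all $t$. ∎

### B.3 Proof of Theorem 2

Let $G_i(x)=a_i(\langle a_i,x\rangle-b_i)$, and let $\tau$ and $g_s$ refer to the original version. The capped version clips the same $G_i$ at $\min\{\tau(x),50\}$. We write $g$ for the mean field of the version under consideration. Formula (3) holds for both.

**Step 1: the only fixed point is $0$.** Among examples 3, 4 and 6–9, only 3 and 4 can be fitted exactly at the same point. Five exactly fitted examples would thus have to be 1–5. But fitting 1–4 leaves example 5 with residual $5$. Hence $\tau>0$ everywhere. Moreover $\inf\tau>0$, because the largest of any five gradient norms is a polyhedral function and attains its infimum.

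For $s>0$, $g_s$ is the gradient of a convex function. We exhibit a zero $x_s$ at which examples 1–4 have norm strictly below $s$. The function is then strongly convex near $x_s$, so this zero is unique.

*Case $s\le10$.* Take $x_s=(10-s)(0.3,-0.15)$. Then $G_1=G_2=-0.3se_1$ and $G_3=G_4=0.6se_2$. Example 5 has norm $10+1.5(10-s)$, and the others have norm at least $19$. The clipped sum is

$$-0.6se_1+1.2se_2+s(0.6,0.8)-3se_2+se_2=0.$$

If $s<10$, five norms exceed $s$, so $\tau(x_s)>s$.

*Case $s>10$.* Consider $x=u(-12,11)$ for $0\le u\le(s-10)/60$. Examples 1–5 have norms $3+12u$, $6+44u$ and $10+40u$, all below $s$. The clipped sum is $\Psi(u)e_2$, where

$$\Psi(u)=20+120u-\sum_{i=6}^8\operatorname{clip}_s(b_i-11u)+\operatorname{clip}_s(40+11u).$$

As a function of $s$, the value $\Psi(0)$ is convex on $[10,40]$ and vanishes at $s=10$ and for $s\ge40$. Thus $\Psi(0)\le0$. Also $\Psi(u)\ge20+120u-2s$, which is zero at the right endpoint. So $\Psi$ has a root, giving a zero $x_s$ with $\tau(x_s)<s$.

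A fixed point whose threshold is $s$ must equal $x_s$. In both versions, the two cases force $s=10$, and $x_{10}=0$.

**Step 2: two barriers.** Let $Q(x)=6x_1^2+9x_1x_2+4x_2^2$, so that $\|x\|^2/3\le Q(x)\le10\|x\|^2$. Direct multiplication in (3) gives

$$-\langle\nabla Q(x),g(x)\rangle=\tfrac{10h}9Q(x)\qquad\text{if }\|x\|\le1/10, \tag{5}$$

and hence whenever $Q(x)\le1/300$.

Since $1\le\|a_i\|^2\le25$ and $|b_i|\le40$,

$$\langle\operatorname{clip}_s(G_i),x\rangle\ge\min\{s,\|G_i\|\}\|G_i\|/25-40s.$$

For $0<s\le\tau(x)$, the sum over $i$ is at least $s(\max_i\|G_i\|/25-360)$. So there is $R$ with

$$\langle g(x),x\rangle>0\qquad\text{if }\|x\|\ge R. \tag{6}$$

Every nonzero solution of $\dot x=-g(x)$ therefore remains in a compact set without equilibria. The Poincaré–Bendixson theorem completes part 1.

**Step 3: boundedness.** The function $Y(x)=(\|x\|-R)_+^2$ has a $2$-Lipschitz gradient, and $\tau^2\le C(1+Y)$. By (6),

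$$\mathbb E[Y(x^{t+1})\mid\mathcal F_t]\le Y(x^t)+CS\gamma_t^2(1+Y(x^t)).$$

By Fact 2, the iterates are almost surely bounded. The martingale $\sum\gamma_t\zeta_t$ then has summable conditional variances, so it converges almost surely.

**Step 4: the iterates leave the disc $\|x\|\le1/10$ infinitely often.** This is a linear case of the avoidance of unstable points (Pemantle, 1990; Brandière and Duflo, 1996). We give a direct proof.

On the disc, a clipped sample equals each of $(x_1-3)e_1$, $\tau e_2$ and $-\tau e_2$ with probability at least $2h/9$. These three points are uniformly non-collinear. So when $x^t$ is in the disc, $\zeta_t$ has conditional covariance at least $c_1I$, for a constant $c_1>0$, and a bounded conditional fourth moment. Let $\zeta'_t=\zeta_t$ when $x^t$ is in the disc, and $\zeta'_t=Z^t$ otherwise. Then $\zeta'_t$ satisfies such bounds at all times.

Let $\mathcal E_n$ be the event that $x^t$ is in the disc for all $t\ge n$. Fix $j\ge n$ and put $\Pi_t=\prod_{j\le i<t}(I+\gamma_iA)$. By (5) and homogeneity, $Q((I+\gamma A)x)\ge(1+h\gamma)Q(x)$. Thus $\Pi_t$ is invertible and $\Pi_t^{-1}\to0$. Unrolling the recursion shows that on $\mathcal E_n$,

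$$x^j=\sum_{t\ge j}\gamma_t\Pi_{t+1}^{-1}\zeta'_t.$$

The first coordinate of the series is $\sum\langle v_t,\zeta'_t\rangle$, with deterministic $v_t$ and $0<\sum\|v_t\|^2<\infty$. Given $\mathcal F_j$, it has mean zero and variance at least a constant times $\sum\|v_t\|^2$. By the Burkholder and Minkowski inequalities, its fourth moment is at most a constant times $(\sum\|v_t\|^2)^2$.

Fact 3 now gives $\mathbb P(\mathcal E_n\mid\mathcal F_j)\le1-c_2$, with $c_2>0$ independent of $j$. Lévy's zero–one law implies $\mathbb P(\mathcal E_n)=0$.

**Step 5: the lower bound.** Set $\tilde x^t=x^t-\sum_{i\ge t}\gamma_i\zeta_i$. Then $\tilde x^t-x^t\to0$ and $\tilde x^{t+1}=\tilde x^t-\gamma_tg(x^t)$. Fix $0<v<v'<1/300$. For large $t$ with $Q(\tilde x^t)\in[v,v']$, convexity and (5) give

$$Q(\tilde x^{t+1})\ge Q(\tilde x^t)+\gamma_t(hv-o(1))\ge Q(\tilde x^t).$$

The increments of $Q(\tilde x^t)$ tend to zero, so eventually it cannot cross $[v,v']$ downward. By Step 4, it exceeds $v'$ infinitely often. Letting $v\uparrow1/300$ gives $\liminf Q(x^t)\ge1/300$, and so $\liminf\|x^t\|\ge1/55$.

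In both versions, $f$ is convex everywhere and $h$-strongly convex on the disc. Therefore $\|\nabla f(x)\|\ge h\min\{\|x\|,1/10\}$, which proves the bound. If $x^t$ had a limit, $\sum\gamma_tg(x^t)$ would converge, so the limit would be a nonzero fixed point. Step 1 excludes this, which proves part 2.

**Step 6: the frozen threshold.** The field $g_{10}$ is the gradient of a convex function with unique minimizer $0$. So $\langle g_{10}(x),x\rangle>0$ for $x\ne0$. By Fact 2, $\|x^t\|^2$ converges and $\sum\gamma_t\langle g_{10}(x^t),x^t\rangle<\infty$. The limit must be zero. ∎

### B.4 Proof of Theorem 3

Write $X=(z,m)\in\mathbb R^2\times\mathbb R^k$. Let $H$ be block diagonal with blocks $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ and $I_k$. We work with fields of the form

$$F(X)=-HX+\big(0,\ \phi(X),\ U_1(z),\dots,U_k(z)\big). \tag{7}$$

Lemma 2 realizes any such field by quantile clipping. Lemma 3 uses the single feedback $\phi$ to transmit the components of $V$ in turn, by the classical method of averaging. We then control the noise.

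**Lemma 2.** Suppose $\phi$ has a $\delta$-representation on $\mathcal K=[-R,R]^d$, and each $U_j$ has one on $[-R,R]^2$. For small $\theta>0$, put $D=\operatorname{diag}(\theta^2I_2,\theta^3I_k)$. There is a uniformly weighted least squares dataset with $\|\nabla^2f-H\|\le1/10$ such that on $\mathcal K$,

$$\tau(DX)\le2,\qquad\|D^{-1}g(DX)+F(X)\|_\infty\le2\delta.$$

For fixed $p$, one can take $1/\theta$, the number of examples and their magnitude polynomial in $d,R,1/\delta$ and the representation sizes.

*Proof.* Here $O(\cdot)$ hides such polynomial factors, independent of $\theta$.

A nonconstant affine function $\rho$ specifies an example as follows. With $v=\nabla\rho/\|\nabla\rho\|$, take $a=\|\nabla\rho\|^{1/2}v$ and $b=-\rho(0)/\|\nabla\rho\|^{1/2}$. Its gradient is $\rho(x)v$, and its Hessian has norm $\|\nabla\rho\|$.

Let $(\phi_0,\kappa,\ell_1,\dots,\ell_N)$ represent $\phi$. Let $\kappa_j$ and $\ell_{ji}$ be the step and the affine functions representing $U_j$. Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $H$, and set

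$$\beta=\frac{\min\{p,h\}}{4d},\quad K=1+\frac{|\phi_0|+\kappa N}\beta,\quad\lambda_n=1+\theta^2\frac{\phi_0+\kappa n}\beta,\quad p'=p-(N+\tfrac12)\theta^2.$$

Use the following weighted examples. The vector $c_0=\beta e_2+O(\theta^2)$ is chosen below.

| Group | $\rho(x)$ | Mass of each |
|---|---|---|
| Base, $i\le d$ | $(d/p')\langle v_i,Hx+c_0\rangle$ | $p'/d$ |
| Rungs, $0\le n\le N$ | $\lambda_n+\theta^2x_1$ | $\theta^2$ |
| Gates, $i\le N$ | $1+\theta^2K\ell_i(D^{-1}x)$ | $\theta^2$ |
| Couplers, all $j,i$ | $2\ell_{ji}(\theta^{-2}x_1,\theta^{-2}x_2)-2\theta^{-2}\lVert\nabla\ell_{ji}\rVert x_{j+2}$ | $\kappa_j\theta^3/\sqrt2$ |
| Two drivers | $3-\theta^2x_2$ and $3+\theta^2x_2$ | The remaining mass, with the first heavier by $\beta$ |

*The quantile.* Let $x=DX$ with $X\in\mathcal K$. Base examples have gradient norm at most $1/2$, and drivers have norm above $2$. Rung $n$ has norm $\lambda_n+O(\theta^4)$. Gate $i$ lies above all rungs if $\ell_i(X)\ge1$, and below all rungs if $\ell_i(X)\le-1$.

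Put $n^-=\#\{i:\ell_i(X)\ge1\}$ and $n^+=\#\{i:\ell_i(X)>-1\}$. The base, rungs $0,\dots,n^+$, and $N-n^+$ gates have norm at most $\lambda_{n^+}+O(\theta^4)$. Their total mass is $p+\theta^2/2$. Only the base, $n^-$ rungs, $N-n^-$ gates and the couplers can have norm below $\lambda_{n^-}-O(\theta^4)$. Their total mass is $p-\theta^2/2+O(\theta^3)$.

So $\tau(x)$ lies between these two levels. Both numbers $\phi_0+\kappa n^\pm$ are within $\delta$ of $\phi(X)$, and therefore

$$\big|\beta(\tau(x)-1)-\theta^2\phi(X)\big|\le\theta^2\delta+O(\theta^4). \tag{8}$$

*The mean field.* The groups contribute to $g(x)$ as follows.

- The base is unclipped and contributes $Hx+c_0$.
- The drivers are clipped and contribute $-\beta e_2-\beta(\tau(x)-1)e_2$.
- Each rung or gate has a fixed direction and clipped norm $1+O(\theta^2)$. Together they contribute a constant vector of size $O(\theta^2)$, plus $O(\theta^4)$.
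- A coupler has $\rho(x)=2\ell_{ji}(z)+O(\theta)$. Write its clipped value as $\tau(x)(2\chi_{ji}-1)$. Then $\chi_{ji}$ satisfies the conditions in the definition of a representation. The coupler contributes $O(\theta^3)$ to the first two coordinates, $-\theta^3\kappa_j(\chi_{ji}-\frac12)+O(\theta^5)$ to coordinate $j+2$, and nothing elsewhere. Summed over $i$, the contribution to coordinate $j+2$ is a constant minus $\theta^3U_j(z)$, with error at most $\theta^3\delta+O(\theta^5)$.

Choose $c_0$ to cancel all the constants, none of which depends on $c_0$. Since $D$ commutes with $H$, (8) gives $\|D^{-1}g(DX)+F(X)\|_\infty\le\delta+O(\theta)$.

*The Hessian.* The base contributes exactly $H$. The gates contribute $O(\theta^2\theta^{-1})$, the couplers $O(\theta^3\theta^{-2})$, and the other examples $O(\theta^2)$.

*Uniform weights.* Round the masses to multiples of an inverse-polynomial unit fraction, with total change at most $\theta^4$, and duplicate examples accordingly. Round the data to rationals so that each gradient on $D\mathcal K$ and each Hessian changes by at most $\theta^4$. The mass comparisons had slack of order $\theta^2$, so (8) persists. The mean-field calculation acquires an error $O(\theta^4)$, and the Hessian an error $O(\theta^2)$. Taking $\theta$ small proves the lemma. ∎

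We now choose $\phi$ and $U$. Let $W(m)=V(m)+m$. Take $C^2$ bumps $\psi_1,\dots,\psi_k$ with disjoint supports in $(-1/2,1/2)$, with $C^2$ norms polynomial in $k$, and normalized by

$$\frac1{2\pi}\int_0^{2\pi}\psi_j(\cos\vartheta)^2\,d\vartheta=1.$$

For small $\eta>0$, set $\Sigma(y,m)=\sum_j\psi_j(y)W_j(m)$ and $E=y^2+w^2-1-\eta\Sigma(y,m)$. Consider the system

$$\eta\dot y=w,\qquad\eta\dot w=-y+\tfrac\eta2\partial_y\Sigma-wE,\qquad\dot m_j=-m_j+\psi_j(y)\frac{y^2+w^2-1}\eta. \tag{9}$$

The pair $(y,w)$ rotates quickly, and its radius carries the value $W_j(m)$ while $y$ is in the support of $\psi_j$.

In the coordinates $z=(y,\,2y+w/\eta)$, we have $\dot z_1=-2z_1+z_2$. So (9) has the form $\dot X=F(X)$, with $F$ as in (7). If $V$ is $r$-local, then $\phi$ is a sum of $k+1$ functions of at most $r+3$ coordinates each.

**Lemma 3.** For $\eta$ inverse-polynomially small in $k,\Lambda,1/\varepsilon$, every $\eta$-solution of $F$ starting at $X^0=(1,2,m^0)$ stays in

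$$\mathcal R=\{|E|\le\eta,\ \|m\|_\infty\le3\}.$$

Its $m$-component stays within $\varepsilon/2$ of an $\varepsilon$-solution of $V$ starting at $m^0$.

*Proof.* Here $O(\cdot)$ hides polynomials in $k,\Lambda$. Initially $(y,w)=(1,0)$ and $E=0$. The errors in $\dot y,\dot w,\dot m$ are $O(\eta)$. We argue up to the first exit from $\mathcal R$.

In $\mathcal R$ we have $y^2+w^2=1+O(\eta)$, $\dot m=O(1)$, and $(\dot y,\dot w)=(w,-y)/\eta+O(1)$. So on each period of length $P=2\pi\eta$, the pair $(y,w)$ is within $O(\eta)$ of a uniform rotation on the unit circle, and $m$ moves by $O(\eta)$.

The function $E$ is absolutely continuous along the curve. When we differentiate it, the terms $yw/\eta$ and $w\,\partial_y\Sigma$ cancel, leaving

$$\dot E=-2w^2E/\eta+O(\eta).$$

The integral of $2w^2/\eta$ over a period is $2\pi+O(\eta)\ge1$. Thus $|E|$ grows by at most $O(\eta^2)$ within a period, and $|E(t+P)|\le e^{-1}|E(t)|+O(\eta^2)$. It follows that $E=O(\eta^2)$ throughout. Since the bumps have disjoint supports,

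$$\dot m_j=-m_j+\psi_j(y)^2W_j(m)+O(\eta).$$

Integrating over a period gives

$$m(t+P)-m(t)=P\big(V(m(t))+O(\eta)\big).$$

The linear interpolation of the points $m(nP)$ is therefore an $O(\eta)$-solution of $V$ within $O(\eta)$ of $m$. On a final incomplete period, continue it by an exact solution of $V$. By admissibility, this curve stays in $[-2,2]^k$.

For small $\eta$, we obtain $|E|\le\eta/2$ and $\|m\|_\infty\le5/2$. So no exit occurs. ∎

**Controlling the noise.** Take $R=5+2/\eta$, so that $\mathcal K$ contains the unit neighborhood of $\mathcal R$. Apply Fact 4 and Lemma 2 with $\delta=\eta/4$. Set $x^0=DX^0$, $\alpha=\theta^3$ and $X^t=D^{-1}x^t$. Part 1 follows because the eigenvalues of $H$ are $1$ and $3$.

Let $C_F\ge1$ bound $F$ and its Lipschitz constant, in $\|\cdot\|_\infty$, on the unit neighborhood of $\mathcal K$. Put

$$\delta'=\frac\eta{10C_F^2},\qquad\nu=4\theta^{-6}(1+\sigma_{\rm DP}^2),\qquad c=\frac{\delta'^2}{4\nu}.$$

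We may assume $\gamma_t\le c$ for $t<T$, since otherwise the probability bound is vacuous.

Let $M_t=-\sum_{i<t}\gamma_iD^{-1}\zeta_i$, stopped when $X^t$ first leaves $\mathcal K$. Since $\tau\le2$ there, each coordinate of the $t$-th increment is conditionally sub-Gaussian with variance proxy $\nu\gamma_t^2$.

Split the steps into consecutive blocks with $\sum\gamma_t\in[1,2]$, and possibly one final block with $\sum\gamma_t<1$. In a block with largest step $\bar\gamma$, the maximal Azuma inequality shows that $M$ moves by more than $\delta'$ from its value at the start of the block with probability at most

$$2d\exp\big(-\delta'^2/(4\nu\bar\gamma)\big)=2de^{-c/\bar\gamma}.$$

With the probability claimed in part 2, this happens in no block. We work on that event.

Let $\bar M$ interpolate $M$ linearly in $\Gamma$ between block endpoints, and keep it constant on a short final block. Its speed is at most $\delta'$, and $\|M_t-\bar M(\Gamma_t)\|_\infty\le2\delta'$. Let $Y$ linearly interpolate the values $Y(\Gamma_t)=X^t-M_t+\bar M(\Gamma_t)$.

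Suppose $X^0,\dots,X^t\in\mathcal K$. On $[\Gamma_t,\Gamma_{t+1}]$,

$$\|\dot Y-F(X^t)\|_\infty\le\eta/2+\delta',\qquad\|Y-X^t\|_\infty\le2\delta'+c(C_F+1)\le4C_F\delta'.$$

Hence $Y$ is an $\eta$-solution of $F$ up to time $\Gamma_{t+1}$. Lemma 3 gives $Y(\Gamma_{t+1})\in\mathcal R$, so $X^{t+1}\in\mathcal K$.

By induction this holds up to $T$. Part 2 follows from Lemma 3 and $\|X^t-Y(\Gamma_t)\|_\infty\le2\delta'\le\varepsilon/2$. Every parameter was chosen polynomially, which proves part 3. ∎

### B.5 Proof of Corollary 1

Fix a one-tape machine deciding a PSPACE-complete language in polynomial space, and make it halt on its first cell. Encode each cell, including the head state, by $O(1)$ bits. Add a last bit that switches from $-1$ to $+1$ upon acceptance.

This gives a map $\Phi:\{\pm1\}^n\to\{\pm1\}^n$ in which each output depends on $O(1)$ inputs. The orbit of the initial configuration $\omega_0$ reaches a fixed point whose last bit is the answer.

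We use a two-phase clock as in Branicky (1995). Extend $\Phi$ multilinearly, and let $\operatorname{sat}$ apply $v\mapsto\operatorname{clip}_1(2v)$ coordinatewise. For $m=(u,m',m'')\in[-3/2,3/2]^{2+2n}$, define $V$ by

$$\begin{aligned}
\dot u&=(-u_2,u_1)+(1-u_1^2-u_2^2)u,\\
\dot m'&=2(u_2)_+\big(\Phi(\operatorname{sat}m'')-m'\big),\\
\dot m''&=2(-u_2)_+\big(\operatorname{sat}m'-m''\big).
\end{aligned}$$

Its admissible extension is $O(1)$-local, with $\Lambda=O(1)$.

Consider an exact solution starting with $u=(1,0)$, $\|m'\|_\infty\le5/4$ and $\|m''-\omega\|_\infty\le1/4$, where $\omega\in\{\pm1\}^n$. On $[0,\pi]$, $m''$ is constant and the distance from $m'$ to $\Phi(\omega)$ shrinks by the factor $e^{-4}$. On $[\pi,2\pi]$, $m'$ is constant and $m''$ moves straight toward $\Phi(\omega)$, with the same factor. Both end within $\frac94e^{-4}<1/20$ of $\Phi(\omega)$.

Now take an $\varepsilon$-solution from $m^0=((1,0),\omega_0,\omega_0)$. The radius of $u$ and its angular speed both remain $1+O(\varepsilon)$. So every turn starts at $u=(1,0)+O(\varepsilon)$ and lasts $2\pi+O(\varepsilon)$. By Grönwall's inequality, during that turn the curve stays within $O(\varepsilon)$ of the exact solution started from $u=(1,0)$ and the same $m',m''$.

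For a small constant $\varepsilon$, induction shows that after $j$ turns both registers are within $1/4$ of $\Phi^j(\omega_0)$. Eventually the last coordinate stays within $1/2$ of the answer bit.

Apply Theorem 3 with $T=\infty$ and $\gamma_0\le c/(C\log d)$, for a large constant $C$. The failure probability is at most $0.01$, and $\Gamma_t\to\infty$. Outside the failure event, $x_d^t/\alpha$ is eventually within $1/2+\varepsilon$ of the answer bit. Its running average therefore has the same eventual sign.

The reduction takes polynomial time. The representations in Fact 4 require only quadrature in constant dimension and bisection, both to inverse-polynomial accuracy, and Lemma 2 is explicit. ∎

### B.6 Proof of Theorem 4

Use $Q$ and $R$ from Appendix B.3, enlarging $R$ so that $R\ge\|x^0\|$. Put $v_0=\min\{Q(x^0),1/300\}$ and

$$\mathcal A=\{x:\|x\|\le2R,\ Q(x)\ge v_0/2\}.$$

This set is compact and contains no zero of $g$. By (5), (6) and Fact 1, there is $\rho>0$ such that, for $x\in\mathcal A$ and $|\log(s/\tau(x))|\le\rho$:

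- (i) $\langle g_s(x),x\rangle\ge\rho$ if $\|x\|\ge R$;
- (ii) $\langle\nabla Q(x),g_s(x)\rangle\le-\rho$ if $Q(x)\le v_0$;
- (iii) $\|g_s(x)-g(x)\|\le\|g(x)\|/2$.

Define the tracking error and a shrinking allowance by

$$\Delta_t=\log\frac{\tau_t}{\tau(x^t)},\qquad\bar\Delta_t=\Big(|\Delta_0|-\frac h{18}\sum_{i<t}\eta_i\Big)_+.$$

Let $N$ be the first time that $x^t\notin\mathcal A$ or $|\Delta_t|>\bar\Delta_t+\rho$. Below, $C$ denotes constants independent of $c\le1$ and of the schedules. Before time $N$ we have $\tau_t\le C$.

Consider the four processes

$$\Delta_t-\bar\Delta_t,\qquad-\Delta_t-\bar\Delta_t,\qquad\|x^t\|^2-R^2,\qquad v_0-Q(x^t),$$

stopped at $N$. Each starts at a nonpositive value. Since $\inf\tau>0$, the function $\log\tau$ is globally Lipschitz. So all increments have conditional second moment at most $C\eta_t^2$.

If $\Delta_t>0$, at least five of the nine examples are unclipped, so the bracket in (4) has conditional mean at least $h/9$. If $\Delta_t<0$, its mean is at most $-h/9$. Hence each of the first two processes, when positive, has conditional drift at most

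$$-h\eta_t/9+h\eta_t/18+C\gamma_t,$$

which is nonpositive for small $c$.

Once $\bar\Delta_t=0$, (i) and (ii) show that each of the last two processes, when positive, has drift at most $-\rho\gamma_t+C\gamma_t^2\le0$. Before that, its total positive drift is at most $C\sum_{t:\bar\Delta_t>0}\gamma_t\le Cc$.

By Doob's inequality, with probability at least $1-C\sqrt c$, the martingale parts of all four processes stay within $c^{1/4}$ of zero. On this event, sum the increments of each process from the last time it was nonpositive. The first of these has drift at most $C\sqrt c$, so the process never exceeds

$$C\sqrt c+Cc+2c^{1/4}.$$

For small $c$, this is below $\min\{\rho,3R^2,v_0/2\}$, which forces $N=\infty$. Thus, with probability at least $1-\delta$, all iterates lie in $\mathcal A$.

On $\{N=\infty\}$, the series $\sum\gamma_t\zeta_t$ converges almost surely, and $\bar\Delta_t=0$ eventually. Suppose $x^t\to\bar x\in\mathcal A$. Then $\sum\gamma_tg_{\tau_t}(x^t)$ converges. But (iii) gives

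$$\liminf_t\,\langle g_{\tau_t}(x^t),g(\bar x)\rangle\ge\|g(\bar x)\|^2/2>0,$$

which contradicts $\sum\gamma_t=\infty$. ∎
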